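# A Short Proof of Strong Consistency for ARX Estimation with Adjustable Binary Sensors, and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the theorem of Csáji and Weyer on the strong consistency of a sign-error algorithm which identifies a stable, irreducible ARX system of known orders from binary measurements. The input and the noise are independent, zero mean i.i.d. sequences with finite, positive variances. The original proof invokes a general convergence theorem for sign algorithms. We give a direct proof which expands *one square* and uses only the convergence of $L_2$-bounded martingales and the ergodic theorem. The published statement needs one correction. If the input is bounded and the residual of the FIR approximation is bounded away from zero, which its assumptions allow, then the estimates converge to the true parameters with probability *zero*. In every other case they do so with probability *one*. Thus our proof covers every instance in which the published statement is true.

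## 1. INTRODUCTION

A binary sensor only reports on which side of a threshold a signal lies. If the threshold is placed at the predicted output, the sensor returns the sign of the prediction error, and this suffices to run the *sign-error* algorithm of adaptive filtering (Gersho [1984], Eweda [1991], Chen and Yin [2003]). Csáji and Weyer [2012] used this to identify ARX systems whose noise distribution is unknown. Their Theorem 1 states that the resulting estimator, Algorithm I, is strongly consistent. Related problems were later studied by You [2015], Ke et al. [2022] and Guo et al. [2026], and the method still serves as a benchmark (Liu et al. [2026]).

The only earlier proof of this theorem known to us is the original one. It delegates both the boundedness and the convergence of the iterates to Theorem 3.5 of Chen and Yin [2003], which treats general stationary ergodic data. It then identifies the limit through the theory of $L_1$ regression.

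Here, we prove boundedness and convergence directly. Each update is the sum of a martingale increment which *does not depend on the estimate* and a perceptron-type correction. A change of variables removes the first term. After that, one pathwise inequality shows that the truncations stop and that a nonnegative loss is summable. No limiting differential equation, mixing estimate, smoothness property or stochastic approximation theorem is needed.

The theorem cannot be proved exactly as printed, because it has counterexamples. They are precisely the systems with a bounded input whose FIR residual stays away from zero. We say that such systems have a *dead zone*. For all other systems satisfying the original assumptions we obtain the original conclusion, with the same algorithm, the same moment conditions and an arbitrary initial estimate.

The individual devices of the proof are known. The expansion of the squared error follows the perceptron argument of Novikoff [1962]. Absorbing the tail of a noise series into the state is a standard perturbation technique (Kushner and Yin [2003]). Its closest use in binary identification that we know of is by Ke et al. [2022], who subtract a running noise average from the error, assuming bounded regressors and a known noise distribution. Freezing the estimate on short windows along a convergent subsequence goes back to Ljung [1977] and Chen [2002]. Our contribution is the splitting of the update which makes these devices sufficient here, together with the exact condition for consistency.

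### 1.1 Outline

Section 2 fixes the model and the assumptions. Section 3 recalls the algorithm and proves its consistency in the absence of a dead zone. Section 4, which is not needed for that proof, shows that dead zones occur and always destroy consistency. Section 5 concludes.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbb{I}(\cdot)$ for an indicator and $x_+ \triangleq \max(x,0)$. We set $\operatorname{sgn}(x) \triangleq 1-2\,\mathbb{I}(x\le 0)$, so that $\operatorname{sgn}(x)\in\{-1,1\}$ for every $x$. The $i$th coordinate of a vector $v_t$ is $v_{t,i}$. "Almost surely" is abbreviated to "a.s."

## 2. PRELIMINARIES

The setting and the assumptions are those of Csáji and Weyer [2012].

### 2.1 Problem Setting

The system and the sensor are

$$X_t = \sum_{i=1}^p a_i^* X_{t-i} + \sum_{i=1}^q b_i^* U_{t-i} + N_t, \qquad Y_t \triangleq \mathbb{I}(X_t\le C_t). \tag{1}$$

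We see the inputs $U_t$ and the bits $Y_t$, and we select the thresholds $C_t$. The unknown is $\theta^* \triangleq (a_1^*,\dots,a_p^*,b_1^*,\dots,b_q^*)^T\in\mathbb{R}^n$, where $n\triangleq p+q$. With $x$ standing for the backward shift, let

$$A^*(x)\triangleq 1-\sum_{i=1}^p a_i^*x^i,\qquad B^*(x)\triangleq \sum_{i=1}^q b_i^*x^i .$$

### 2.2 System Assumptions

*Assumption 1.* The noises $N_t$ are i.i.d. with mean zero and variance $\sigma_N^2\in(0,\infty)$. Their distribution is continuous, its median is zero, and it has a density which is continuous and positive at zero.

*Assumption 2.* The inputs $U_t$ are i.i.d. with mean zero and variance $\sigma_U^2\in(0,\infty)$, and they are independent of the noise sequence.

*Assumption 3.* The polynomial $A^*$ has no zero in $|x|\le 1$, and $A^*$ and $B^*$ are coprime. The orders $p$ and $q$ of the system are known.

Of the fact that $p$ and $q$ are the true orders, we only use that $(a_p^*,b_q^*)\neq(0,0)$. The second sentence of Assumption 1 is not used in the proofs of our theorems.

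As in the original proof, $(X_t)_t$ is the stationary solution of (1),

$$X_t=\sum_{i=1}^\infty c_i^*U_{t-i}+\sum_{i=0}^\infty d_i^*N_{t-i}, \tag{2}$$

where $c_i^*$ and $d_i^*$ are the Taylor coefficients of $B^*/A^*$ and $1/A^*$. They decay geometrically, and $d_0^*=1$. Other initial conditions are covered by Remark 2.

### 2.3 Underlying Probability Space

We use the filtration which reveals the whole noise sequence in advance,

$$\mathcal{G}_t\triangleq\sigma\{N_s,\ s\in\mathbb{Z};\ U_s,\ s\le t\}.$$

By Assumption 2, $U_t$ is independent of $\mathcal{G}_{t-1}$. The consistency proof relies on two textbook facts (Durrett [2019]).

*Martingale convergence.* A series of martingale differences with summable variances converges a.s. and in $L_2$, and the variance of its sum is the sum of the variances.

*Ergodic theorem.* If $H_0$ is an integrable function of an i.i.d. sequence and $H_t$ is the same function of the sequence shifted by $t$, then $k^{-1}\sum_{t=1}^kH_t\to\mathbb{E}[H_0]$ a.s.

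## 3. RECURSIVE ESTIMATION

The algorithm estimates $n$ impulse response coefficients and then converts them into ARX parameters. We describe these two stages before stating the theorem.

### 3.1 FIR Approximation

Let $\varphi_t\triangleq(U_{t-1},\dots,U_{t-n})^T$ and $\bar\theta^*\triangleq(c_1^*,\dots,c_n^*)^T$. By (2),

$$X_t=\varphi_t^T\bar\theta^*+W_t,\qquad W_t\triangleq\sum_{i=n+1}^\infty c_i^*U_{t-i}+\sum_{i=0}^\infty d_i^*N_{t-i}. \tag{3}$$

The residual $W_t$ is $\mathcal{G}_{t-n-1}$-measurable, and hence independent of $\varphi_t$. It has mean zero and variance at least $\sigma_N^2$.

### 3.2 Step-sizes and Expanding Truncation Bounds

Fix $\hat\theta_0\in\mathbb{R}^n$, any norm $\|\cdot\|$, and positive numbers $M_0<M_1<\cdots$ tending to infinity. The threshold $C_t=\varphi_t^T\hat\theta_t$ gives $1-2Y_t=\operatorname{sgn}(X_t-\varphi_t^T\hat\theta_t)$. Algorithm I is

$$\theta'_t\triangleq\hat\theta_t+\alpha_t\,\varphi_t\,(1-2Y_t),\qquad
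\hat\theta_{t+1}\triangleq\begin{cases}\theta_t' & \text{if } \|\theta'_t\|\le M_{\mu(t)},\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

The second case is called a *truncation*, and $\mu(t)$ is the number of truncations at times $1,\dots,t-1$.

*Assumption 4.* The step-sizes are $\alpha_0=1$ and $\alpha_t=1/t$ for $t\ge1$.

### 3.3 Post-processing

The first $n$ impulse response coefficients $c=(c_1,\dots,c_n)^T$ of a model $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^T$ are determined by

$$c_i=b_i+\sum_{j=1}^{i-1}a_jc_{i-j},\qquad i=1,\dots,n, \tag{5}$$

where $a_j=0$ for $j>p$ and $b_j=0$ for $j>q$. The right hand side is linear in $\theta$, so (5) reads $c=G(c)\theta$ for an $n\times n$ matrix $G(c)$. Let $f(c)\triangleq G(c)^{-1}c$ if $G(c)$ is invertible, and $f(c)\triangleq0$ otherwise. The estimate of $\theta^*$ is $f(\hat\theta_t)$.

The following fact is standard algebra, and we include its proof for completeness.

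*Lemma 1.* Under Assumption 3, a sequence $(v_t)_t$ in $\mathbb{R}^n$ tends to $\bar\theta^*$ if and only if $f(v_t)\to\theta^*$.

*Proof.* Suppose that $G(\bar\theta^*)\theta=0$, and put $a(x)=\sum a_ix^i$ and $b(x)=\sum b_ix^i$. The equation says that $b+aB^*/A^*=O(x^{n+1})$. Hence the polynomial $bA^*+aB^*$, whose degree is at most $n$, is zero. By coprimeness, $a=rA^*$ and $b=-rB^*$ for a polynomial $r$, and $r(0)=a(0)=0$. Since $\deg A^*=p$ or $\deg B^*=q$, this forces $r=0$. Thus $G(\bar\theta^*)$ is invertible, $f$ is continuous at $\bar\theta^*$, and $f(\bar\theta^*)=\theta^*$.

Conversely, let $f(v_t)\to\theta^*$. As $\theta^*\ne0$, we have $v_t=G(v_t)f(v_t)$ for large $t$. Recursion (5) then expresses $v_t$ as a fixed polynomial function of $f(v_t)$, and this function maps $\theta^*$ to $\bar\theta^*$. $\square$

### 3.4 Strong Consistency

*Definition 1.* The system has a *dead zone* if there are constants $K<\infty$ and $\gamma>0$ such that both $|U_0|\le K$ and $|W_0|\ge\gamma$ hold a.s.

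*Theorem 1.* Suppose that Assumptions 1–4 hold and that the system has no dead zone. Then, for every $\hat\theta_0\in\mathbb{R}^n$, the iterates (4) satisfy $f(\hat\theta_t)\to\theta^*$ a.s.

*Proof.* Define

$$e_t\triangleq\hat\theta_t-\bar\theta^*,\qquad \xi_t\triangleq\operatorname{sgn}(W_t)\,\varphi_t,\qquad g_t(v)\triangleq\big(\xi_t^Tv-|W_t|\big)_+ ,$$

and let $g(v)\triangleq\mathbb{E}[g_0(v)]$ and $m\triangleq\mathbb{E}|\varphi_0|$. The functions $g_t$ and $g$ are Lipschitz with constants $|\varphi_t|$ and $m$, respectively. We prove three claims:

- (i) a.s., there are finitely many truncations, $(e_t)_t$ is bounded, and $\sum_{t\ge1} g_t(e_t)/t<\infty$;
- (ii) a.s., $g$ vanishes at every limit point of $(e_t)_t$;
- (iii) $g(v)>0$ for every $v\ne0$.

Together they give $e_t\to0$ a.s., and Lemma 1 then gives the theorem.

**Part (i):** The coordinate $\xi_{t,i}=\operatorname{sgn}(W_t)U_{t-i}$ is $\mathcal{G}_{t-i}$-measurable. Given $\mathcal{G}_{t-i-1}$, which determines $W_t$, it has mean zero and variance $\sigma_U^2$. By martingale convergence in each coordinate, the tails

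$$R_t\triangleq\sum_{s\ge t}\frac{\xi_s}{s},\qquad t\ge1,$$

exist and tend to zero a.s., and $\mathbb{E}|R_t|^2=O(1/t)$. By the Cauchy–Schwarz inequality,

$$\varepsilon_t\triangleq\frac{4|\varphi_t||R_t|}{t}+\frac{4|\varphi_t|^2}{t^2}$$

has expectation $O(t^{-3/2})$, so $\sum_t\varepsilon_t<\infty$ a.s. The rest of this part is deterministic.

Let $J_t=1$ if the observed sign, $\operatorname{sgn}(W_t-\varphi_t^Te_t)$, differs from $\operatorname{sgn}(W_t)$, and let $J_t=0$ otherwise. The number

$$\operatorname{sgn}(W_t)\,(W_t-\varphi_t^Te_t)=|W_t|-\xi_t^Te_t$$

is nonpositive if $J_t=1$ and nonnegative if $J_t=0$. In both cases

$$J_t\,\xi_t^Te_t\ \ge\ g_t(e_t). \tag{6}$$

The step in (4) equals $(1-2J_t)\xi_t/t$, while $R_{t+1}=R_t-\xi_t/t$. Therefore

$$\theta'_t-\bar\theta^*+R_{t+1}=e_t+R_t-\frac{2}{t}J_t\,\xi_t. \tag{7}$$

Put $V_t\triangleq|e_t+R_t|^2$. Squaring (7) and using (6), we get the key inequality

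$$|\theta'_t-\bar\theta^*+R_{t+1}|^2\ \le\ V_t-\frac4t\,g_t(e_t)+\varepsilon_t. \tag{8}$$

If there is no truncation at time $t$, the left hand side is $V_{t+1}$. If there is one, then $V_{t+1}=|R_{t+1}-\bar\theta^*|^2$. By induction,

$$V_t\le V_1+\sup_{s\ge1}|R_s-\bar\theta^*|^2+\sum_{s<t}\varepsilon_s .$$

So $(V_t)_t$ and $(e_t)_t$ are bounded, and by (8) so is $(\theta_t')_t$. Since $M_k\to\infty$, only finitely many truncations occur. Summing (8) over the times after the last one gives $\sum_t g_t(e_t)/t<\infty$.

**Part (ii):** By the ergodic theorem, a.s. the averages of $|\varphi_t|$ tend to $m$, and those of $g_t(v)$ tend to $g(v)$ for all $v\in\mathbb{Q}^n$. Fix a sample path on which this and (i) hold. For $h>0$, $v\in\mathbb{Q}^n$ and the windows $I_k\triangleq\{t: k\le t<(1+h)k\}$, we then have

$$L_k\triangleq\frac1k\sum_{t\in I_k}|\varphi_t|\to hm,\qquad \frac1k\sum_{t\in I_k}g_t(v)\to h\,g(v).$$

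Once $k$ is past the last truncation, (4) gives $|e_t-e_k|\le L_k$ for $t\in I_k$. By the Lipschitz property of $g_t$,

$$\frac1k\sum_{t\in I_k}g_t(v)\ \le\ (1+h)\sum_{t\ge k}\frac{g_t(e_t)}{t}+L_k\big(|v-e_k|+L_k\big). \tag{9}$$

Let $k\to\infty$ along a subsequence with $e_k\to e$. The first term on the right tends to zero by (i), so $g(v)\le m(|v-e|+hm)$. Letting $h\to0$ and $v\to e$ yields $g(e)=0$.

**Part (iii):** Let $v\ne0$. The variable $Z\triangleq\varphi_0^Tv$ is independent of $W_0$, and we must show that

$$\mathbb{P}\big(\operatorname{sgn}(W_0)Z>|W_0|\big)>0. \tag{10}$$

Both $Z$ and $W_0$ have mean zero and positive variance, so each is strictly positive, and also strictly negative, with positive probability. As there is no dead zone, one of two cases occurs.

In the first case, $\mathbb{P}(|W_0|<\delta)>0$ for every $\delta>0$. Choose $\delta$ such that $\mathbb{P}(Z>\delta)>0$ and $\mathbb{P}(Z<-\delta)>0$. Then (10) follows by conditioning on $W_0$.

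In the second case, $U_0$ is not a.s. bounded. Then neither is $Z$, since it is a sum of independent terms of which at least one is unbounded. Choose $s\in\{-1,1\}$ such that $sZ$ is unbounded from above. Since $\mathbb{P}(\operatorname{sgn}(W_0)=s)>0$, conditioning on $W_0$ again gives (10). $\square$

*Remark 1.* Under Assumptions 1–3, each of the following excludes a dead zone: (a) the input is unbounded; (b) the support of the noise is $\mathbb{R}$; (c) zero belongs to the support of the input.

Case (a) is immediate. In case (b), $W_0$ is $N_0$ plus an independent variable, so its support is $\mathbb{R}$. In case (c), fix $\delta>0$ and split the series for $W_0$ into a finite head and an independent tail. If the head is long enough, the tail is smaller than $\delta/2$ in absolute value with positive probability, by Chebyshev's inequality. The same holds for the head, because zero is in the supports of both $U_0$ and $N_0$.

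*Remark 2.* Theorem 1 also holds if (1) is started from arbitrary initial outputs. By stability, this adds a geometrically decaying term $\rho_t$ to the stationary solution (2). The observed sign becomes $\operatorname{sgn}(W_t+\rho_t-\varphi_t^Te_t)$, and (6) becomes $J_t\xi_t^Te_t\ge g_t(e_t)-|\rho_t|$. It suffices to add the summable term $4|\rho_t|/t$ to $\varepsilon_t$.

## 4. THE EXCEPTIONAL CASE

We now show that the exclusion of dead zones in Theorem 1 can be neither dropped nor weakened.

### 4.1 A Counterexample

Consider the first order system

$$X_t=\tfrac14X_{t-1}+U_{t-1}+N_t, \tag{11}$$

where $U_t=\pm1$ with equal probabilities, $N_t$ is uniform on $[-1/64,\,1/64]$, and all these variables are independent. Assumptions 1–3 hold, with $n=2$, $c_i^*=4^{1-i}$ and $d_i^*=4^{-i}$. By (3),

$$|W_t|\ \ge\ \frac1{16}-\sum_{i\ge4}4^{1-i}-\frac1{64}\sum_{i\ge0}4^{-i}=\frac1{16}-\frac1{48}-\frac1{48}=\frac1{48}.$$

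Hence (11) has a dead zone. All estimates close enough to $\bar\theta^*$ produce the same sensor reading, so nothing pulls them any closer.

The original argument misses this case in its equation (37), where $N_0$ is written in place of the residual $W_0$. The noise has a positive density at zero, but the residual need not have any mass near zero.

### 4.2 Inconsistency

*Theorem 2.* Suppose that Assumptions 1–4 hold and that the system has a dead zone. Then, for every $\hat\theta_0\in\mathbb{R}^n$, the iterates (4) satisfy $\mathbb{P}\big(f(\hat\theta_t)\to\theta^*\big)=0$.

*Proof.* By Lemma 1, it is enough to show that $\mathbb{P}(e_t\to0)=0$. Part (i) above did not use the absence of a dead zone, so it still applies.

If $e_t\to0$, then for large $t$ we have $|\varphi_t^Te_t|\le\sqrt n\,K|e_t|<\gamma$, and so $J_t=0$. As the truncations stop, (7) shows that $e_t+R_t$ is eventually constant. This constant is zero, because both terms tend to zero. With $\zeta_t\triangleq e_{t,1}+R_{t,1}$, it therefore suffices to show that each event

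$$E_T\triangleq\{\zeta_t=0\text{ for all }t\ge T\},\qquad T\ge1,$$

has probability zero.

Let $\tau_t\triangleq\sum_{s\ge t}s^{-2}$, and write $\mathbb{P}_t$ and $\mathbb{E}_t$ for conditioning on $\mathcal{G}_{t-2}$. The error $e_t$ is $\mathcal{G}_{t-2}$-measurable. Under $\mathbb{P}_t$, the variable $R_{t,1}$ is a sum of martingale differences bounded by $K/s$, $s\ge t$, and it has mean zero and variance $\sigma_U^2\tau_t$. The inequality of Azuma [1967] bounds the tails of such a sum:

$$\mathbb{P}_t(|R_{t,1}|>y)\le2\exp\big(-y^2/(2K^2\tau_t)\big),\qquad y>0 .$$

Integrating gives $\mathbb{E}_t[R_{t,1}^4]\le16K^4\tau_t^2$. Consequently,

$$\mathbb{E}_t[\zeta_t^2]=e_{t,1}^2+\sigma_U^2\tau_t,\qquad \mathbb{E}_t[\zeta_t^4]\le8\big(e_{t,1}^4+16K^4\tau_t^2\big).$$

Since $\sigma_U\le K$, the Cauchy–Schwarz inequality yields

$$\mathbb{P}_t(\zeta_t\ne0)\ \ge\ \frac{(\mathbb{E}_t[\zeta_t^2])^2}{\mathbb{E}_t[\zeta_t^4]}\ \ge\ \frac{\sigma_U^4}{128K^4}.$$

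So $\mathbb{P}_t(E_T)\le1-\sigma_U^4/(128K^4)$ for all $t\ge T$. On the other hand, $E_T$ belongs to $\sigma(\bigcup_t\mathcal{G}_t)$, so Lévy's zero–one law (Durrett [2019]) gives $\mathbb{P}_t(E_T)\to1$ a.s. on $E_T$. Hence $\mathbb{P}(E_T)=0$. $\square$

### 4.3 Removing the Dead Zone by Dithering

Adding a random dither is a familiar remedy in binary identification (Wang et al. [2003]). Here it changes the algorithm slightly and removes the exception.

*Corollary 1.* Let $(D_t)_t$ be i.i.d. standard normal and independent of the inputs and the noises. Run (4) with the thresholds $C_t=\varphi_t^T\hat\theta_t+D_t$. Then, under Assumptions 1–4 alone, $f(\hat\theta_t)\to\theta^*$ a.s. for every $\hat\theta_0\in\mathbb{R}^n$.

*Proof.* Include the whole sequence $(D_s)_s$ in each $\mathcal{G}_t$, and replace $W_t$ by $W_t-D_t$ in the proof of Theorem 1. Parts (i) and (ii) are unchanged. The new residual has an everywhere positive density, so the first case of Part (iii) applies. $\square$

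## 5. CONCLUDING REMARKS

Under Assumptions 1–4, Algorithm I finds the true parameters with probability one if there is no dead zone, and with probability zero if there is one. The convergence proof rests on inequality (8), which controls the truncations and the accumulated loss at the same time.

The argument is short because $\operatorname{sgn}(W_t)\varphi_t$ is a martingale difference in each coordinate. This uses the independence and the zero mean of the inputs. We therefore do not recover the theorem of Chen and Yin [2003] for general stationary ergodic data. We also make no claim about convergence rates, or about Algorithm II of Csáji and Weyer [2012], whose regressors depend on earlier estimates.
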